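# Exactness of Gaussian loop corrections in spin models through locality of the self-energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density Consistency (DC) treats some interactions of a spin model exactly and sums the remaining loops as if the variables were Gaussian. We prove that this principle is asymptotically exact for a large class of deterministic models. They consist of a short-range part, which may be strongly coupled and has susceptibility at most $\chi$, plus an arbitrary pair interaction of spectral width below $1/\chi$. Correlations in such models may be spread over all the spins, but we show that the inverse self-energy is always localized. It follows that the Gaussian loop correction to any reference model in the class gives the free energy, magnetizations and covariance, up to a power of the entrywise mismatch that it leaves. This yields a size-independent error bound for DC on superpositions of a locally tree-like graph and dense couplings. We also prove that the non-Gaussian parts of the entropy and of the inverse Ising map depend only on the magnetizations and the strong correlations.

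***Introduction.*** Deterministic approximations of Markov random fields have been developed around two opposite limits. When the interactions are strong and form few short cycles, one uses the Bethe approximation, or Belief Propagation (BP) [1], possibly with loop corrections [2]. When they are weak and numerous, one uses the adaptive TAP equations, or Expectation Propagation [3], which sum all loops through a Gaussian determinant. Many models contain interactions of both kinds.

Braunstein, Catania and Dall'Asta [4] introduced Density Consistency, a scheme that is exact on trees and includes all cycles through a Gaussian cavity distribution. Its relatives include the structured expectation consistent approximation [5], the Sessak–Monasson formula [6,7], the linear-response scheme of [8] and the cluster expansion of [9]. They share one hypothesis: *once the Gaussian contribution is subtracted, what remains is local*. These works support it by series expansions and simulations.

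The rigorous results closest to ours treat the two limits separately. On sparse graphs the Bethe approximation is justified in the uniqueness regime and for ferromagnets [10,11]. Montanari and Ren [12] prove locality of the free energy under a spectral condition, and expect it to extend to dense models. For dense rotation-invariant couplings, the free energy and the TAP equations were established at high temperature in [13], and a recent preprint gives the free energy at all temperatures [14]. Fan, Misiakiewicz, Wang and Wen [15] also reach Hadamard and sine matrices, in zero field or after conjugation by random signs. Exact sparsity of the self-energy is known for impurity models, whose remaining variables are Gaussian [16].

Here we prove the locality hypothesis itself, without randomness or a perturbative expansion, and derive from it the exactness of DC. We use stochastic localization, following its applications to spectral conditions [17]. The main new step shows that the centred response operator of this process preserves delocalized vectors. The series to which we apply it resembles Bourgain's series in homogenization, and the small gain in exponent is in the spirit of Meyers' estimate [18].

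***The Model.*** Let $\nu(x)=\prod_a\psi_a(x_a)$ be a positive weight on $\{-1,1\}^n$. Let $\nu_y$ be the distribution proportional to $\nu(x)e^{y\cdot x}$, with mean $\mu(y)$, covariance $V(y)$ and cumulants $\kappa_y$. We assume that $\nu$ is *clustering*: for all $y\in\mathbb R^n$,

$$
V(y)\preceq\chi I,\qquad \max_{i_1}\sum_{i_2,\dots,i_r}|\kappa_y(x_{i_1},\dots,x_{i_r})|\le\Lambda\quad(r=2,3,4).\tag{1}
$$

The uniform weight is clustering with $\chi=1$. So is the nearest-neighbour ferromagnet on a finite subset of $\mathbb Z^d$ at any $\beta<\beta_c$, with $\chi$ the infinite-volume susceptibility. Our main example is the *sparse Ising weight* on a graph with edge set $E$ and degrees at most $\Delta$:

$$
\nu(x)=e^{\sum_{ij\in E}S_{ij}x_ix_j},\qquad \tanh|S_{ij}|\le t<1,\quad(\Delta-1)t<1,\qquad\chi=\frac{1+t}{1-(\Delta-1)t}.\tag{2}
$$

These claims are proved in B.1. We add a symmetric pair interaction and an arbitrary field:

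$$
p(x)=\frac{\nu(x)\,e^{\frac12x^TJx+h\cdot x}}{Z(J,h)},\qquad J\in\mathcal J_\delta=\{J:\ \delta I\preceq\chi J\preceq(1-\delta)I\}.\tag{3}
$$

Adding a multiple of $I$ to $J$ does not change $p$. Thus (3) covers every $J$ with $\lambda_{\max}-\lambda_{\min}<1/\chi$. For uniform $\nu$, this threshold is the Curie–Weiss critical point.

We write $m$ and $C$ for the mean and covariance of $p$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Constants $c<\infty$ and $\theta\in(0,1)$ depend only on $\chi,\Lambda,\delta$, and on $\Delta,t$ in case (2). They never depend on $n$ or $h$. We measure the entries of a matrix by

$$
\varepsilon(A)=\frac1n\sum_i\max_j|A_{ij}|\le\frac{\|A\|_F}{\sqrt n}.
$$

A normalized Hadamard matrix has $\varepsilon(A)=n^{-1/2}$ although $\|A\|_F^2=n$. Couplings with small $\varepsilon$ can therefore contribute extensively to the free energy.

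***Locality of the self-energy.*** Define the self-energy and its inverse by

$$
\Gamma=C^{-1}+J,\qquad\Pi=\Gamma^{-1}.
$$

If $\nu$ were Gaussian, $\Gamma$ would be its precision matrix.

**Theorem 1.** *For every model (3), $0\prec\Pi\preceq\chi I$ and*

$$
|\Pi a|_\infty\le c\,|a|^{1-\theta}|a|_\infty^{\theta}\qquad(a\in\mathbb R^n).\tag{4}
$$

*In particular, $\sum_{j:\,|\Pi_{ij}|\le\eta}\Pi_{ij}^2\le c\eta^\theta$ for every $i$ and every $\eta>0$.*

The proof is in A.2. Each row of $\Pi$ is thus carried, to any prescribed accuracy, by a number of sites independent of $n$. In general neither $J$, $C$ nor $C^{-1}$ has this property.

***Gaussian loop corrections.*** Take a reference model (3) with parameters $(K,k)$, and mark its quantities with the superscript $0$. To pass from $K$ to $J$, pretend that the self-energy does not change:

$$
k=h+(J-K)m^0,\qquad\Sigma=(\Gamma^0-J)^{-1},\qquad A=\Gamma^0(\Sigma-C^0)\Gamma^0.\tag{5}
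$$

Here $\Sigma$ is the predicted covariance, and $A$ measures its mismatch with the covariance of the reference.

**Theorem 2.** *Let $J,K\in\mathcal J_\delta$, let (5) hold, and set*

$$
F=\log Z(K,k)-\tfrac12(m^0)^T(J-K)m^0+\tfrac12\log\frac{\det\Sigma}{\det C^0}.
$$

*Then*

$$
|m-m^0|^2+\|C-\Sigma\|_F^2+|\log Z(J,h)-F|\le c\,n\,\varepsilon(A)^\theta.\tag{6}
$$

The proof is in A.4. The expression $F$ has the expectation consistent form of [5], and adaptive TAP corresponds to uniform $\nu$ and diagonal $K$. In Theorem 2 the reference may be any correlated model of the class, and $J-K$ need not be small. The right side of (6) is computed from the approximation alone.

***Density Consistency.*** Let $\nu$ be as in (2), let $K$ be supported on $E$ and the diagonal, and put $T_{ij}=S_{ij}+K_{ij}$. Thus $K_{ij}$ is the cavity coupling that the rest of the system induces on an edge.

For $\hat m\in(-1,1)^n$, let $q_i$ be the one-spin law with mean $\hat m_i$. Let $q_{ij}$ be the two-spin law with coupling $T_{ij}$ and marginals $q_i,q_j$. Call its covariance $v_{ij}$, and put $v_{ii}=1-\hat m_i^2$. With $s$ the Shannon entropy and $d_i$ the degree, the Bethe functional and its negative Hessian are

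$$
G(\hat m)=\tfrac12\operatorname{tr}K+\sum_{ij\in E}\big[T_{ij}(v_{ij}+\hat m_i\hat m_j)+s(q_{ij})\big]-\sum_i(d_i-1)s(q_i),\qquad L=-\nabla^2G.
$$

On an edge, $L_{ij}=-v_{ij}/(v_{ii}v_{jj}-v_{ij}^2)$. The DC equations for $(\hat m,K)$ are

$$
-\nabla G=h+(J-K)\hat m,\qquad\Sigma=(L+K-J)^{-1},\qquad\Sigma_{ij}=v_{ij}\quad(i=j\text{ or }ij\in E).\tag{7}
$$

For $h=\hat m=0$, these are the equations of [4] with factors on $E$ and with $J$ kept in the Gaussian weight. In a field, (7) is the closure that matches covariances, corresponding to Eqs. (27) and (31) of [7]. It then differs from the Pearson closure of [4].

Call a solution *admissible* if $K\in\mathcal J_\delta$ and $L+K\succeq\chi^{-1}I$. The second condition is the bound obeyed by the true self-energy. On a forest it follows from the first.

**Theorem 3.** *Suppose that $E$ has girth $g\in[5,\infty]$. For an admissible solution of (7), put*

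$$
A=(L+K)(\Sigma-L^{-1})(L+K),\qquad F_{DC}=G+h\cdot\hat m+\tfrac12\hat m^T(J-K)\hat m+\tfrac12\log\det(\Sigma L).
$$

*Then*

$$
|m-\hat m|^2+\|C-\Sigma\|_F^2+|\log Z(J,h)-F_{DC}|\le c\,n\big(\varepsilon(A)^\theta+e^{-g/c}\big).
$$

The proof is in B.3. If the $|\hat m_i|$ stay away from $1$, then $L+K$ has bounded degree and bounded entries, so $\varepsilon(A)=O(\varepsilon(\Sigma-L^{-1}))$. An admissible solution is therefore asymptotically exact whenever its strong correlations are those propagated along a locally tree-like graph. Its weak correlations, and the cycles of $J$, are unrestricted.

***The inverse problem.*** Locality can also be stated in terms of observed moments. Define the entropy relative to $\nu$ and its non-Gaussian part by

$$
\mathcal S(p)=-\sum_xp(x)\log\frac{p(x)}{\nu(x)},\qquad\Phi(p)=\mathcal S(p)-\tfrac12\log\det C.
$$

Call a model (3) *nondegenerate* if $|h|^2\le n/\delta$ and $C\succeq\delta I$.

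**Theorem 4.** *For every $\eta>0$ there is $\varepsilon_0>0$, independent of $n$, with the following property. If two nondegenerate models $p,p'$ with the same $\nu$ satisfy $|m-m'|^2/n+\varepsilon(C-C')\le\varepsilon_0$, then*

$$
|\Phi(p)-\Phi(p')|\le\eta n.
$$

*If $\nu$ has the form (2), then also $\sum_{i\ne j}(\Gamma_{ij}-\Gamma'_{ij})^2\le\eta n$.*

Weak correlations thus enter the entropy only through $\frac12\log\det C$, and the couplings only through $-C^{-1}$. In particular we obtain the inversion formula of [6,7], restricted to $E$.

**Corollary 5.** *Consider nondegenerate models with weights (2) and girth tending to infinity, and take $\hat m=m$. Suppose that some $K\in\mathcal J_\delta$, supported on $E$ and the diagonal, gives $v_{ij}=C_{ij}$ on $E$, $L\succeq\delta I$ and $\varepsilon(C-L^{-1})\to0$. Then, with total squared error $o(n)$ over $i\neq j$,*

$$
S_{ij}+J_{ij}\simeq-(C^{-1})_{ij}+\mathbf 1_{ij\in E}\Big(T_{ij}-\frac{C_{ij}}{C_{ii}C_{jj}-C_{ij}^2}\Big).
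$$

Here $T_{ij}$ is the coupling of an isolated pair with the observed moments, and $S_{ij}=0$ off $E$. Both statements are proved in Appendix C.

***Two solvable families.*** We now give examples in which solutions exist and the mismatch tends to zero. Details are in Appendix D.

The first is deterministic. Let $U$ be a symmetric orthogonal matrix with zero diagonal, such as the normalized coupling matrix of the fully frustrated $d$-cube, whose nonzero entries are $\pm d^{-1/2}$. Take two zero-field copies of the model with couplings $\beta U$, and join corresponding spins by rungs of arbitrary strength $\operatorname{atanh}t$. If $2|\beta|(1+t)<1$, then (7), with $E$ the set of rungs, has an admissible solution with $\varepsilon(A)\le c\max|U_{ij}|$. By contrast, adaptive TAP already fails in this family at $\beta=0$, and the Bethe approximation fails at $t=0$.

In the second, $\nu$ is any clustering weight, and $J=O^TDO$ with $D\in\mathcal J_\delta$ diagonal and $O$ Haar orthogonal. Take $K=\rho I$. The equations

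$$
m^0=\mu\big(h+(J-\rho I)m^0\big),\qquad\operatorname{tr}A=0\tag{8}
$$

have a solution with $\rho I\in\mathcal J_\delta$. Moreover $\varepsilon(A)\to0$ in probability, uniformly over such solutions and over $|h|^2\le n/\delta$. This reduces, for instance, a lattice ferromagnet at any $\beta<\beta_c$ with a mean-field spin-glass perturbation to the unperturbed ferromagnet in an effective field.

***Discussion.*** Within the class (3), a Gaussian distribution accounts for everything that is spread thinly over many spins. This justifies the division of labour in DC. It also shows where an improved scheme must work harder: on the strong correlations, which Theorem 2 allows one to treat by any reference model.

The results have limits. The errors in Theorems 2–4 are averaged over sites, and we have not optimized $\theta$. We do not prove that (7) always has an admissible solution, or that a particular iteration finds one. We make no claim about critical points, or about the Pearson closure in a nonzero field.

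## Appendix A: General properties of the self-energy

### A.1 Stochastic representation

Let $\omega$ be a standard Brownian motion in $\mathbb R^n$, and let $\mathbb E_s$ denote conditional expectation at time $s\in[0,1]$. Let $p_s$ be the model with parameters $((1-s)J,y_s)$ and mean $m_s$, where

$$
dy_s=Jm_s\,ds+J^{1/2}d\omega_s,\qquad y_0=h.
$$

For fixed $n$ the drift is smooth with bounded derivatives. Hence $y_1$ is a continuous function of the path $\omega$, with bounded derivative in $h$. Itô's formula gives $dp_s(x)=p_s(x)(x-m_s)\cdot J^{1/2}d\omega_s$. Therefore $p_s=\mathbb E_s\nu_{y_1}$, and

$$
y_1=h+J^{1/2}\omega_1+J\int_0^1\mathbb E_s\mu(y_1)\,ds,\qquad m=\mathbb E\mu(y_1).\tag{A1}
$$

On square-integrable random vectors, let $V$ be multiplication by $V(y_1)$, and put

$$
\mathcal L=J\int_0^1\mathbb E_s\,ds,\qquad\mathcal L_0=J\int_0^1(\mathbb E_s-\mathbb E)\,ds.
$$

Both $\mathbb E_s$ and $\mathbb E_s-\mathbb E$ are orthogonal projections. So $\mathcal LV$ and $\mathcal L_0V$ have norm at most $1-\delta$.

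Let $u$ be the derivative of $y_1$ with respect to $h$ in the direction $v$. By (A1),

$$
u=v+\mathcal LVu,\qquad Cv=\mathbb E[Vu].
$$

With $a=(I+JC)v$, these equations become $u=a+\mathcal L_0Vu$ and $\Pi a=\mathbb E[Vu]$. Hence

$$
Cv=\sum_{r\ge0}\mathbb E[V(\mathcal LV)^rv],\qquad\Pi a=\sum_{r\ge0}\mathbb E[V(\mathcal L_0V)^ra].\tag{A2}
$$

Put $w=Vu$. Since $\langle u,w\rangle\ge\chi^{-1}\langle w,w\rangle$ and $\mathcal L\preceq J$,

$$
v^TCv=2\langle v,w\rangle-\langle u,w\rangle+\langle\mathcal Lw,w\rangle\le2\langle v,w\rangle-\langle w,(\chi^{-1}I-J)w\rangle\le v^T(\chi^{-1}I-J)^{-1}v.
$$

Thus $\Pi\preceq\chi I$ and $\|C\|\le\chi/\delta$. This argument used only $0\preceq\chi J\preceq(1-\delta)I$, so the covariance bound holds for every $p_s$.

For a function $f$ of the path, write $\operatorname{Lip}f\le\ell$ if

$$
\Big|f\Big(\omega+\int_0^\cdot\xi\Big)-f(\omega)\Big|\le\ell\,\|\xi\|_{L^2[0,1]}\quad\text{for all }\omega,\xi.
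$$

The operator $\mathbb E_s$ integrates out the increments after time $s$, so it does not increase $\operatorname{Lip}$. Note that $\chi\ge1$, whence $\|J\|\le1$. The covariance bound and Gronwall's lemma give $\operatorname{Lip}y_1\le e^{1/\delta}$.

### A.2 Proof of Theorem 1

We need a tail bound proportional to the variance. If $f$ is real, centred and $\operatorname{Lip}f\le\ell$, then

$$
\mathbb P(|f|>(2+z)\ell)\le e^{-z^2/2}\,\frac{\mathbb Ef^2}{4\ell^2}\qquad(z\ge0).\tag{A3}
$$

To see this, let $Q$ be the standard normal tail. The Gaussian Poincaré inequality gives $\mathbb Ef^2\le\ell^2$, so $\mathbb P(f>2\ell)=Q(z_0)$ with $z_0\ge0$. Borell's isoperimetric inequality [19] then gives

$$
\mathbb P(f>(2+z)\ell)\le Q(z_0+z)\le e^{-z^2/2}\,\mathbb P(f>2\ell).
$$

Adding the same estimate for $-f$ and applying Chebyshev's inequality proves (A3).

Call a continuous $\mathbb R^n$-valued function $u$ of the path an *$(\alpha,\ell)$-atom* if

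$$
\mathbb E|u|^2\le\alpha^2,\qquad\operatorname{Lip}u\le\ell,\qquad|u|_\infty\le\ell\ \text{ everywhere}.
$$

Its *weight* is $\alpha^{1-\theta}\ell^\theta$. By (1),

$$
|\mathbb E[Vu]|_\infty\le\min(\chi\alpha,\Lambda\ell)\le c\,\alpha^{1-\theta}\ell^\theta.\tag{A4}
$$

We show that $w=\mathcal L_0Vu$ is a finite sum of atoms of smaller total weight.

The third-cumulant bound and Schur's test give

$$
|(V(y)-V(y'))a|\le\Lambda|a|_\infty|y-y'|.
$$

Hence $w$ is bounded and satisfies

$$
\mathbb Ew=0,\qquad\mathbb E|w|^2\le(1-\delta)^2\alpha^2,\qquad\operatorname{Lip}w\le M\ell,\quad M=1+\Lambda e^{1/\delta}.
$$

Fix $R\ge2$ and put $\ell'=RM\ell$. Cut each coordinate into layers:

$$
w=\sum_{r\ge0}w^{(r)},\qquad w^{(r)}_j=\operatorname{sign}(w_j)\min\{(|w_j|-r\ell')_+,\ell'\}.
$$

The sum is finite. Each layer has coordinates bounded by $\ell'$ and Lipschitz constant at most $\ell'$. In particular $w^{(0)}$ is a $((1-\delta)\alpha,\ell')$-atom. For $r\ge1$, apply (A3) to each centred coordinate $w_j$:

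$$
\mathbb E|w^{(r)}|^2\le\ell'^2\sum_j\mathbb P(|w_j|>rRM\ell)\le\frac{R^2}{4}e^{-(rR-2)^2/2}\alpha^2.
$$

The total weight of the layers is therefore at most the weight of $u$ multiplied by

$$
\varrho=(RM)^\theta\Big[(1-\delta)^{1-\theta}+\sum_{r\ge1}\Big(\frac R2e^{-(rR-2)^2/4}\Big)^{1-\theta}\Big].
$$

Choose $R$ so large that $\varrho<1$ at $\theta=0$. By continuity, $\varrho<1$ for some $\theta>0$.

A constant vector $a$ is an $(|a|,|a|_\infty)$-atom. By induction, $(\mathcal L_0V)^ra$ is a finite sum of atoms of total weight at most $\varrho^r|a|^{1-\theta}|a|_\infty^\theta$. Equations (A2) and (A4) prove (4). For the last assertion take $a_j=\Pi_{ij}\mathbf 1_{|\Pi_{ij}|\le\eta}$, which has $|a|\le\chi$. ∎

From now on we use the constants belonging to $\delta/2$. Applying (4) to each column of a symmetric matrix $A$, and using concavity, gives

$$
|\operatorname{tr}A\Pi|\le c\,n\,\|A\|^{1-\theta}\varepsilon(A)^\theta\qquad\text{for all }J\in\mathcal J_{\delta/2}\text{ and all }h.\tag{A5}
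$$

### A.3 A centred free energy

For symmetric $B$, let $f_B=(x-m)^TB(x-m)$. We claim that

$$
\operatorname{Var}_pf_B\le c\|B\|_F^2.\tag{A6}
$$

For any $f$, the $y$-gradient of its mean under $\nu_y$ is $\operatorname{Cov}_{\nu_y}(x,f)$, whose squared norm is at most $\chi\operatorname{Var}_{\nu_y}f$. The law of total variance and the Gaussian Poincaré inequality thus give $\operatorname{Var}_pf\le c\,\mathbb E\operatorname{Var}_{\nu_{y_1}}f$.

With $z=x-\mu(y)$, we have $f_B=z^TBz+2z^TB(\mu(y)-m)+\text{const}$. By (1) and Schur's test, the first term has variance at most $(2\chi^2+\Lambda)\|B\|_F^2$ under $\nu_y$. The second has variance at most $4\chi|B(\mu(y)-m)|^2$. Since $\operatorname{Cov}\mu(y_1)\preceq C$, (A6) follows.

Now define

$$
\Omega(b,J)=\min_{z\in\mathbb R^n}\big\{\tfrac12z^TJz+\log Z(J,b-Jz)\big\}=\min_z\log\sum_x\nu(x)e^{\frac12(x-z)^TJ(x-z)+b\cdot x}.
$$

The minimization is strongly convex. Its solution is the mean $m$ of the model with field $h=b-Jm$. We may therefore parametrize models by $(b,J)$, with $b=h+Jm$, and

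$$
\log Z(J,h)=\Omega-\tfrac12m^TJm,\qquad\nabla_b\Omega=m,\qquad\nabla_J\Omega=\tfrac12C.\tag{A7}
$$

A variation $(\dot b,\dot J)$ changes the log-weight, up to a constant, by $f=\frac12f_{\dot J}+(\dot b-J\dot m)\cdot x$. Consequently

$$
(I+CJ)\dot m=C\dot b+\tfrac12\operatorname{Cov}(x,f_{\dot J}),\qquad\operatorname{tr}B\dot C=\operatorname{Cov}(f_B,f).
$$

The matrix $(I+CJ)^{-1}=I-\Pi J$ has norm at most $2$. So (A6) gives, on $\mathbb R^n\times\mathcal J_{\delta/2}$,

$$
|\dot m|+\|\dot C\|_F\le c\,(|\dot b|+\|\dot J\|_F).\tag{A8}
$$

As $h\mapsto b$ is Lipschitz, $m$ and $C$ are also Lipschitz in $h$.

### A.4 Proof of Theorem 2

We regard (A5) as an approximate first-order equation for $\Omega$ and follow one of its characteristics. Throughout, $b=k+Km^0=h+Jm^0$ is fixed.

*The path.* For $X\in\mathcal J_\delta$, let $W(X)=(X^{-1}-\Pi^0)^{-1}$. Then $0\prec W(X)\preceq\delta^{-1}I$, and

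$$
(\Gamma^0-X)^{-1}=\Pi^0+\Pi^0W(X)\Pi^0,\qquad A=W(J)-W(K).\tag{A9}
$$

In particular $\|A\|\le1/\delta$. Since inversion reverses order, $W$ maps $\mathcal J_\delta$ bijectively onto an order interval, which is convex. We can therefore define $J_s\in\mathcal J_\delta$ by $W(J_s)=W(K)+sA$, for $0\le s\le1$. With $\Sigma_s=(\Gamma^0-J_s)^{-1}$,

$$
\dot\Sigma_s=\Pi^0A\Pi^0,\qquad\dot J_s=\Sigma_s^{-1}\dot\Sigma_s\Sigma_s^{-1},\qquad\|\Sigma_s\|\le\chi/\delta.
$$

Consider the function

$$
\mathcal H(X,Y)=\operatorname{tr}A(Y^{-1}+X)^{-1}=\operatorname{tr}A\big[X^{-1}-X^{-1}(Y+X^{-1})^{-1}X^{-1}\big]
$$

on the convex set $X\in\mathcal J_{\delta/2}$, $0\preceq Y\preceq(2\chi/\delta)I$. The second expression shows that its Hessian is bounded by $c$ with respect to the Frobenius norm. Its differential at $(J_s,\Sigma_s)$ is

$$
(B,B')\longmapsto\operatorname{tr}\dot J_sB'-\operatorname{tr}\dot\Sigma_sB.\tag{A10}
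$$

Put $\mathcal R=n\,\varepsilon(A)^\theta$. By (A5), $|\mathcal H(X,Y)|\le c\mathcal R$ whenever $Y$ is the true covariance of a model with interaction $X$.

*The moments.* Let $m_s,C_s$ now denote the true moments at $(b,J_s)$, and set

$$
e_s^2=|m_s-m^0|^2+\|C_s-\Sigma_s\|_F^2.
$$

Fix a vector $u$ and a symmetric $B$ with $\|B\|\le\delta/(2\chi)$, and put $w^2=|u|^2+\|B\|_F^2$. Define

$$
\phi(s)=\Omega(b+u,J_s+B)-\Omega(b,J_s)-u\cdot m^0-\tfrac12\operatorname{tr}B\Sigma_s.
$$

By (A7) and (A8),

$$
\phi(s)=u\cdot(m_s-m^0)+\tfrac12\operatorname{tr}B(C_s-\Sigma_s)+O(w^2).\tag{A11}
$$

In particular $\phi(0)=O(w^2)$.

Let $\tilde C_s$ be the covariance at $(b+u,J_s+B)$, so that $\|\tilde C_s-C_s\|_F\le cw$. By (A10),

$$
\begin{aligned}
2\phi'(s)&=\operatorname{tr}\dot J_s(\tilde C_s-C_s)-\operatorname{tr}\dot\Sigma_sB\\
&=\mathcal H(J_s+B,\tilde C_s)-\mathcal H(J_s,C_s)+O(w^2+we_s).
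\end{aligned}
$$

Both values of $\mathcal H$ are $O(\mathcal R)$. Integrate up to a time $r$, and choose $u=\tau(m_r-m^0)$ and $B=\tau(C_r-\Sigma_r)$. This choice is allowed for a small constant $\tau$, because $\|C_r-\Sigma_r\|\le\chi/\delta$. From (A11),

$$
\tfrac\tau2e_r^2\le c\tau^2e_r^2+c\tau e_r\int_0^re_s\,ds+c\mathcal R.
$$

For $\tau$ small enough this implies $e_r^2\le c\int_0^re_s^2\,ds+c\mathcal R$. Gronwall's lemma gives $e_r^2\le c\mathcal R$.

*The free energy.* By (A7) and (A10),

$$
\frac d{ds}\big[2\Omega(b,J_s)-\log\det\Sigma_s\big]=\operatorname{tr}\dot J_s(C_s-\Sigma_s)=\mathcal H(J_s,C_s)-\operatorname{tr}A\Pi^0+O(e_s^2)=O(\mathcal R).
$$

We have proved

$$
e_1^2+\Big|\Omega(b,J)-\Omega(b,K)-\tfrac12\log\frac{\det\Sigma}{\det C^0}\Big|\le c\mathcal R.\tag{A12}
$$

The model $(b,J)$ has field $h-J(m_1-m^0)$. Restoring the field $h$ changes its moments by $O(e_1)$. Taylor's formula and (A7) give

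$$
\begin{aligned}
\log Z(J,h)&=\Omega(b,J)-\tfrac12m_1^TJm_1+m_1^TJ(m_1-m^0)+O(e_1^2)\\
&=\Omega(b,J)-\tfrac12(m^0)^TJm^0+O(e_1^2).
\end{aligned}
$$

Together with (A12), and (A7) for the reference, this proves (6). ∎

## Appendix B: Sparse Ising models

### B.1 Clustering

For the weight (2) we use Weitz's tree identity [10]. It expresses $\operatorname{atanh}\mu_i(y)$ as the root value of the recursion

$$
\lambda_v=y_{\pi(v)}+\sum_{w\text{ child of }v}u_{vw}(\lambda_w),\qquad u_{vw}(\lambda)=\operatorname{atanh}(\tanh S_{\pi(v)\pi(w)}\tanh\lambda).
$$

Here $v$ ranges over the self-avoiding walks from $i$, and $\pi(v)$ is the endpoint. Steps that close a cycle give additional leaves fixed at $\pm\infty$. We have $|u'|\le t$ and $|u''|,|u'''|\le c$.

It follows that $|V_{ij}|$ is at most the sum of $t^{\text{length}}$ over self-avoiding walks from $i$ to $j$. For small $\gamma\ge0$, with $d$ the graph distance,

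$$
\sum_j|V_{ij}|e^{\gamma d(i,j)}\le\frac{1+te^\gamma}{1-(\Delta-1)te^\gamma}.\tag{B1}
$$

At $\gamma=0$ this gives $V\preceq\chi I$.

Let $N_r$ be the maximum, over non-root walks $v$, of the sum of the absolute $r$-th partial derivatives of $\lambda_v$. The chain rule gives

$$
\begin{aligned}
N_1&\le1+(\Delta-1)tN_1,\\
N_2&\le(\Delta-1)(tN_2+cN_1^2),\\
N_3&\le(\Delta-1)(tN_3+cN_1N_2+cN_1^3).
\end{aligned}
$$

Thus $N_1,N_2,N_3\le c$, and the same follows at the root. Cumulants are derivatives of $\mu_i$, so (1) holds.

For the lattice ferromagnet, the FKG and Ding–Song–Sun inequalities give $0\le V_{ij}(y)\le V_{ij}(0)$, and the right side decays exponentially for $\beta<\beta_c$ [20]. By FKG, the covariance of two spin products is bounded by a constant times the sum of the $V_{ij}$ between their supports [21]. Any set of at most four sites splits into two groups separated by at least a third of its diameter. Its cumulant is therefore exponentially small in the diameter, which proves (1).

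### B.2 Relation with the Bethe approximation

Put $\eta=e^{-\gamma g}$, for a small constant $\gamma>0$. Let $K\in\mathcal J_\delta$ be supported on $E$ and the diagonal.

**Lemma 6.** *For every field $k$, with $G$ and $L$ evaluated at the true mean $m^0$ of the model $(K,k)$,*

$$
|k+\nabla G|_\infty\le c\eta,\qquad\|LC^0-I\|_F^2\le cn\eta,\qquad|\log Z(K,k)-k\cdot m^0-G|\le cn\eta.
$$

*Proof.* We first establish decay of correlations. On the component of $j$, conjugate the first series in (A2) by the diagonal matrix with entries $e^{\gamma d(j,\cdot)}$. By (B1), the conjugate of $V$ has norm at most $\chi+O(\gamma)$. That of $K$ has norm at most $\|K\|+O(\gamma)$. For small $\gamma$ the series still converges geometrically, so

$$
|C^0_{ij}|\le ce^{-\gamma d(i,j)}.\tag{B2}
$$

This holds for all fields, and also after deleting any set of vertices.

Consider the star formed by $i$ and its neighbours $\partial i$. Summing over the other spins multiplies its weight by $e^{\Psi(x_{\partial i})}$, where

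$$
\Psi(z)=\log\Big\langle\exp\sum_{j\in\partial i}z_jY_j\Big\rangle,\qquad Y_j=\sum_{l\in\partial j\setminus i}T_{jl}x_l.
$$

The average is taken in the model with the star deleted. In that model the supports of distinct $Y_j$ are at distance at least $g-4$. By (B2), the mixed second derivatives of $\Psi$ are $O(\eta)$. The marginal of the star therefore equals, up to a factor $e^{O(\eta)}$, that of an isolated star with the same couplings and the same central field $k_i$.

Let $\lambda_j=\operatorname{atanh}m_j^0$, and let $a_{ij}(\lambda_i,\lambda_j)$ be the field on $i$ in $q_{ij}$. The two fields of the pair solve

$$
\lambda_i=a_{ij}+u(a_{ji}),\qquad\lambda_j=a_{ji}+u(a_{ij}),
$$

where $u$ is the function of B.1 with coupling $T_{ij}$. Since $|u'|\le\tanh|T_{ij}|$ is bounded away from $1$, the functions $a_{ij}$ have bounded first and second derivatives. Moreover

$$
-\partial_iG=\sum_{j\in\partial i}a_{ij}-(d_i-1)\lambda_i.
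$$

On an isolated star this expression equals the central field, and the pair marginals are the $q_{ij}$. Hence

$$
r_i(k):=-\partial_iG(m^0(k))-k_i=O(\eta),\qquad C^0_{ij}=v_{ij}+O(\eta)\quad(ij\in E).\tag{B3}
$$

This is the first assertion.

Apart from its $j$-th coordinate, which equals $1$, the gradient of $\lambda_j(k)$ is half the difference of the means conditioned on $x_j=\pm1$. Its Hessian is half the difference of the conditioned covariances. The two conditioned models differ by a field of bounded Euclidean norm, so both derivatives have norm at most $c$. Thus $\|\nabla^2r_i\|\le c$.

Since (B3) holds for every $k$, Taylor's formula at distance $\sqrt\eta$ gives $|\nabla r_i|\le c\sqrt\eta$. The Jacobian of $r$ is $LC^0-I$, which proves the second assertion.

Finally, multiply $S$ and the off-diagonal part of $K$ by $s\in[0,1]$, adjusting the field to keep $m^0$ fixed. All hypotheses persist. At $s=0$, the quantities $\log Z-k\cdot m^0$ and $G$ agree. Their $s$-derivatives differ by $\sum_{ij\in E}T_{ij}(C^0_{ij}-v_{ij})=O(n\eta)$. ∎

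### B.3 Proof of Theorem 3

The mean map of a positive weight is onto $(-1,1)^n$, so we can choose $k$ with $m^0=\hat m$. Put $\hat\Pi=(L+K)^{-1}$, which satisfies $0\prec\hat\Pi\preceq\chi I$. By Lemma 6,

$$
\Pi^0-\hat\Pi=\hat\Pi\,(LC^0-I)(I-K\Pi^0),\qquad\|\Pi^0-\hat\Pi\|_F\le c\sqrt{n\eta}.
$$

By (A9), the matrices $\Sigma$ and $A$ of Theorem 2 are Frobenius-Lipschitz functions of $\Pi^0$ on $0\preceq\Pi^0\preceq\chi I$. The logarithm of the ratio of determinants equals

$$
\log\det(I-\Pi^0K)-\log\det(I-\Pi^0J),
$$

and has Lipschitz constant $c\sqrt n$. Replacing $\Pi^0$ by $\hat\Pi$ turns these three quantities into those of Theorem 3. In particular, the two values of $\varepsilon(A)$ differ by at most $c\sqrt\eta$.

Apply Theorem 2 with the field $k-(J-K)\hat m$. By (7) and Lemma 6, it differs from $h$ by $O(\eta)$ in each coordinate. Restoring $h$ changes the moments by $O(\eta\sqrt n)$ and $\log Z$ by $O(n\eta)$. The last assertion of Lemma 6 then turns $F$ into $F_{DC}$. The total error is at most $cn(\varepsilon(A)^\theta+\eta^{\theta/2})$. ∎

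## Appendix C: The inverse problem

### C.1 The local part of a matrix

Suppose that Theorem 4 fails for some $\eta$. Take a sequence of counterexamples with $\varepsilon_0\to0$. All limits, including $o(n)$, are taken along a free ultrafilter.

Let $\mathcal M$ be the algebra of matrix sequences bounded in operator norm, modulo those with $\|X\|_F^2=o(n)$. We use two standard facts [22]:

- $\mathcal M$ is a von Neumann algebra with trace $\lim n^{-1}\operatorname{tr}$.
- The orthogonal projection onto a von Neumann subalgebra is a conditional expectation. It preserves order and commutes with multiplication by elements of the subalgebra.

Let $\mathcal N$ be generated by the $*$-algebra of sequences with boundedly many nonzero entries in each row and column. Let $\mathcal P$ be the projection onto $\mathcal N$. Then

$$
\mathcal PX=0\iff\varepsilon(X)\to0.\tag{C1}
$$

Indeed, for such a sparse sequence $Y$ we have $\operatorname{tr}XY=O(n\,\varepsilon(X))$. Conversely, the entries of $X$ exceeding a fixed threshold form a sparse sequence. If $\mathcal PX=0$, testing $X$ against it shows that their squares sum to $o(n)$. The threshold is arbitrary, so $\varepsilon(X)\to0$.

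By Theorem 1, $\Pi$ is approximated in $n^{-1/2}\|\cdot\|_F$ by its large entries, so $\Pi\in\mathcal N$. Nondegeneracy makes its inverse bounded, so $\Gamma\in\mathcal N$. Likewise $\Gamma'\in\mathcal N$.

### C.2 Proof of Theorem 4

By (C1), $\bar C:=\mathcal PC=\mathcal PC'$. We have

$$
\big(\Gamma-\tfrac\delta\chi I\big)^{-1}\preceq C\preceq\big(\Gamma-\tfrac{1-\delta}\chi I\big)^{-1}.
$$

Both bounds lie in $\mathcal N$, so they also hold for $\bar C$. The projection $\mathcal P$ commutes with entrywise conjugation. Hence $\Gamma-\bar C^{-1}$ has real symmetric representatives, and truncating their eigenvalues gives representatives $K\in\mathcal J_\delta$.

The matrices $\Sigma=(\Gamma-K)^{-1}$ represent $\bar C$, and $A=\Gamma(\Sigma-C)\Gamma$ satisfies $\mathcal PA=0$. Apply (A12) with $p$ as the reference and $K$ as the target. The model $q$ with parameters $(b,K)$, where $b=h+Jm$, then has moments within $o(\sqrt n)$ of $(m,\Sigma)$.

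We have $\mathcal S(p)=\Omega(b,J)-b\cdot m-\frac12\operatorname{tr}JC$, and similarly for $q$. Moreover

$$
|b|\le c\sqrt n,\qquad\operatorname{tr}K\Sigma-\operatorname{tr}JC=\operatorname{tr}\Gamma(\Sigma-C)=o(n).
$$

Therefore (A12) gives

$$
\mathcal S(q)=\Phi(p)+\tfrac12\log\det\Sigma+o(n).\tag{C2}
$$

Construct $K',\Sigma',q'$ from $p'$ in the same way. The matrices $\Sigma,\Sigma'$ are bounded below and represent the same element, so their log-determinants differ by $o(n)$. The moments of $q$ and $q'$ differ by $o(\sqrt n)$, and $\log(q/\nu)$ is quadratic. It follows that

$$
\mathrm{KL}(q'\|q)=\mathcal S(q)-\mathcal S(q')+o(n),
$$

and likewise with $q,q'$ exchanged. Both divergences are nonnegative, so both are $o(n)$. By (C2), $\Phi(p)-\Phi(p')=o(n)$.

Now let $\nu$ have the form (2). In $f=\log(q'/q)$, the coefficient of $x_ix_j$ is $D_{ij}$, where $D=K'-K$. With $q_s\propto q^{1-s}q'^s$,

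$$
\int_0^1\operatorname{Var}_{q_s}f\,ds=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)=o(n).
$$

Choose $s$ with variance $o(n)$, and apply A.1 to $q_s$. We obtain $\mathbb E\operatorname{Var}_{\nu_{y_1}}f=o(n)$ and $\mathbb E|y_1|^2\le cn$. We claim that for every $R$,

$$
\sum_{i<j:\ |y_i|,|y_j|\le R}D_{ij}^2\le c_R\operatorname{Var}_{\nu_y}f.\tag{C3}
$$

To prove this, select each site independently with probability $\frac12$, and condition on the unselected spins. The connected components of the selected set become independent. Call a pair isolated if both its sites are selected and none of their other neighbours is. This has probability at least $4^{-\Delta-1}$.

In the orthogonal Hoeffding decomposition of $f$ over the components, each isolated pair has its own term. That term is a function of $(x_i,x_j)$ with $x_ix_j$-coefficient $D_{ij}$. If $|y_i|,|y_j|\le R$, all four configurations have probability bounded below, so its variance is at least $D_{ij}^2/c_R$. Averaging proves (C3).

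Since $\|D\|\le1$, the pairs omitted from (C3) at $y=y_1$ contribute at most $cn/R^2$ on average. Letting $R\to\infty$ after the limit along the sequence gives $\sum_{i\ne j}D_{ij}^2=o(n)$. As $\Gamma'-\Gamma=K'-K$ in $\mathcal M$, both conclusions of the theorem hold along the sequence, a contradiction. ∎

### C.3 Proof of Corollary 5

Let $p'$ be the model with interaction $K$ and mean $m$. Since $C_{ii}\ge\delta$, its fields are bounded. The selection argument above, applied to linear functions and isolated sites, gives $C'\succeq c^{-1}I$. So $p'$ is nondegenerate after decreasing $\delta$.

By Lemma 6, both $C'-L^{-1}$ and $C'^{-1}-L$ have Frobenius norm $o(\sqrt n)$. Hence $\varepsilon(C-C')\to0$. Theorem 4 gives $C^{-1}+J\simeq L+K$ off the diagonal, which is the stated formula. ∎

## Appendix D: The two families

### D.1 Coupled orthogonal models

Here $\Delta=1$, $\chi=1+t$, $\delta=\frac12-\chi|\beta|$ and $J=(2\chi)^{-1}I+\beta I_2\otimes U$. For $K=K_*\otimes I$ and zero field, $\Pi^0=\Pi_*\otimes I$, where the starred matrices are $2\times2$. Put $W_\pm=\big(((2\chi)^{-1}\pm\beta)^{-1}I_2-\Pi_*\big)^{-1}$. Then

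$$
W(J)=\tfrac12(W_++W_-)\otimes I+\tfrac12(W_+-W_-)\otimes U.
$$

By the convexity noted after (A9), the continuous map $K_*\mapsto\big(2(W_++W_-)^{-1}+\Pi_*\big)^{-1}$ preserves the $2\times2$ set $\mathcal J_\delta$. Brouwer's theorem gives a fixed point, at which $A=\frac12(W_+-W_-)\otimes U$.

Since $U$ has zero diagonal, $\Sigma-C^0=\Pi^0A\Pi^0$ vanishes on the diagonal and on the rungs. The rungs form a forest, so $L=(C^0)^{-1}$. Hence (7) holds, the solution is admissible, and $\varepsilon(A)\le c\max|U_{ij}|$.

### D.2 Rotation-invariant perturbations

For $0\preceq\Pi\preceq\chi I$, write $W_\Pi(X)=(X^{-1}-\Pi)^{-1}$. Since $\partial_\rho W_\Pi(\rho I)\succeq I$, there is a unique $\rho'$ with $\rho'I\in\mathcal J_\delta$ and $\operatorname{tr}W_\Pi(\rho'I)=\operatorname{tr}W_\Pi(J)$. It depends continuously on $\Pi$.

Given $\rho$ and $z\in[-1,1]^n$, put $k=h+(J-\rho I)z$ and $\Pi=(V(k)^{-1}+\rho I)^{-1}$. Brouwer's theorem applied to $(\rho,z)\mapsto(\rho',\mu(k))$ solves (8).

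Next fix a deterministic $\Pi$. The matrix $J$ is asymptotically free from bounded deterministic matrices [23]. By Biane's subordination theorem [24], the conditional expectation of the limiting resolvent $(J^{-1}-\Pi)^{-1}$ onto their algebra is $(\rho^{-1}I-\Pi)^{-1}$ for a scalar $\rho$. Order preservation gives $\rho I\in\mathcal J_\delta$.

Test this identity against the deterministic matrix $\mathbb EW_\Pi(J)-W_\Pi(\rho I)$, passing to subsequences on which joint moments converge. We obtain numbers $\rho(\Pi)$ with

$$
\|\mathbb EW_\Pi(J)-W_\Pi(\rho(\Pi)I)\|_F=o(\sqrt n),
$$

uniformly in $\Pi$.

We may take $O\in SO(n)$. There an $\ell$-Lipschitz function deviates from its mean by $z$ with probability at most $2e^{-nz^2/(c\ell^2)}$ [25]. Each entry of $W_\Pi(J)$ is $c$-Lipschitz in $O$. A union bound over entries shows that

$$
\xi_\Pi:=\varepsilon\big(W_\Pi(J)-W_\Pi(\rho(\Pi)I)\big)
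$$

has mean $o(1)$. The function $\xi_\Pi$ is itself $cn^{-1/2}$-Lipschitz. Hence, for fixed $\eta>0$ and large $n$, $\mathbb P(\xi_\Pi>\eta)\le2e^{-n^2\eta^2/c}$.

By (A8), the matrices $\Pi$ of the models $(b,\rho I)$ with $|b|\le c\sqrt n$ have an $\eta\sqrt n$-net, in Frobenius norm, of size $e^{c_\eta n}$. With probability tending to one, $\xi_\Pi\le\eta$ on the whole net.

On this event, every solution of (8) satisfies $\varepsilon(W_{\Pi^0}(J)-W_{\Pi^0}(\tilde\rho I))\le c\eta$ for some $\tilde\rho$. Taking traces and using $\operatorname{tr}A=0$ gives $|\rho-\tilde\rho|\le c\eta$. Therefore $\varepsilon(A)\le c\eta$. ∎
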